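\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\begin{document}
\title{Certified Sparse Signal Recovery under Poisson Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for sparse recovery from Poisson counts assume that the signal is sparse and that the sensing matrix satisfies a condition such as Restricted Likelihood Perturbation (RLP). A user who is handed a matrix can check neither. We ask whether the counts can supply the guarantee themselves, in the form of an error radius that is valid for every nonnegative signal and every bounded nonnegative matrix. We show that they can, with a radius governed by the likelihood perturbation at the true signal. For $k$-sparse signals in dimension $p$ and random designs, the radius has the minimax order once there are about $k\log p$ sensors. We then consider certificates that run in polynomial time. We construct one that is minimax in $\ell_1$ with about $k^{3/2}$ sensors, well below the $k^2$ needed by known verifiable conditions on the matrix, and minimax in $\ell_2$ with about $k^2$ sensors. Under the bipartite planted clique conjecture both exponents are optimal. More generally, for each $1\le q\le2$ we determine the best efficiently certifiable $\ell_q$ radius up to a subpolynomial factor.
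\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns error guarantees for sparse estimation from counts. Following Motamedvaziri, Rohban and Saligrama \cite{MRS}, we observe independent variables
$$y_i\sim\Poisson(\lambda_{0,i}+a_i^\top w^*),\qquad i=1,\dots,n,$$
where the background rates $\lambda_{0,i}$ and the nonnegative matrix $A=[a_1,\dots,a_n]^\top$ are known and $w^*\in\R_+^p$ is unknown.

The analysis of the Maximum Likelihood (ML) decoder in \cite{MRS} rests on three premises: $w^*$ is $k$-sparse, its amplitude is known, and $A$ satisfies RLP. The authors point out that RLP is hard to verify, and that the matrices in their experiments are fixed by the application. The user of such a matrix obtains an estimate but cannot tell whether any error bound applies to it. This leads to the question studied here:
\begin{center}
\emph{How many sensors are needed before the counts certify the accuracy of the estimate?}
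\end{center}
A certificate is an estimate together with a radius. The radius must be correct with high probability for every matrix and every signal. It is required to be small only when the signal happens to be sparse and the matrix happens to be good.

Our first result is a certificate whose radius adapts to the RLP constant without being given it. Positivity makes this possible. On the positive orthant, the mass outside a candidate support is a linear function of the signal, so it can be bounded from the data.

Our main result concerns computation. For matrices with i.i.d.\ bounded entries, the number of sensors needed to certify the minimax error is as follows, up to subpolynomial factors.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $\ell_1$ error & $\ell_q$ error, $1<q\le2$\\
\hline
Unlimited computation & $k$ & $k$\\
Polynomial time & $k^{3/2}$ & $k^2$\\
\hline
\end{tabular}
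\end{center}
The upper bounds are unconditional. The lower bounds in the last row assume the bipartite planted clique conjecture. In \cite{MRS}, positivity of $A$ was held responsible for a requirement of $k^2$ sensors. We find that $k^2$ is the price of efficient $\ell_2$ certification, while in $\ell_1$ positivity lets us go well below it.

Section \ref{PS} fixes notation and defines certificates. The theorems are stated in Section \ref{MR}, and the lemmas behind them in Section \ref{SK}. Complete proofs are in Section \ref{AP}.

\subsection{Related Work}
Rates for sparse Poisson estimation under restricted eigenvalue or restricted isometry (RIP) assumptions were developed further in \cite{RMS,JRW,Hunt}. These bounds are valid when the assumptions hold, and the assumptions are not checked.

Juditsky and Nemirovski introduced efficiently verifiable conditions for sparse recovery \cite{JN11}, which were extended to sign constraints in \cite{JKN}. For $p\gg n$ these conditions certify sparsity of order at most $\sqrt n$. The recent paper \cite{JN26} builds on them to compute risk bounds for arbitrary matrices, including under Poisson noise, with the sparsity taken as known. Certifying RIP is hard under planted clique type assumptions \cite{KZ}, and for random matrices the barrier lies at $k\approx\sqrt n$ \cite{WBP}. These works examine the matrix before the data are seen. Our certificate examines it only near the observed signal, and reaches $k\approx n^{2/3}$. For the same reason, hardness of RIP certification does not imply our lower bound.

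In Gaussian regression with signed coefficients, confidence balls cannot in general adapt to sparsity \cite{NvdG,CG}. The closest positive result we know is due to Carpentier, Eisert, Gross and Nickl \cite[Theorem 4]{CEGN}. They use the positivity and unit trace of a quantum state to build adaptive nuclear norm confidence sets. We borrow their idea of bounding the tail through the total mass. Their coverage guarantee assumes RIP and a rank bound, whereas ours assumes no analogue of either. That positivity can replace an $\ell_1$ penalty is known from \cite{SH,Mei,KJ}, and Theorem \ref{T2}(a) is a short application of that principle. The main new results are Theorems \ref{T2}(b) and \ref{T3}.

Theorem \ref{T1} uses the known method of testing against a convex set through its nearest point \cite{GJN,GHK}. The first two steps of our reduction, which turn a graph into a Gaussian matrix and rotate it, follow \cite{MW,BB}.

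\subsection{Applications}
Both examples of \cite{MRS} call for guarantees that hold for the matrix at hand.

{\bf 1. Explosive Identification:} The matrix is determined by chemistry. An $\ell_1$ radius bounds the total quantity of material attributed to the wrong explosive, including all explosives reported as absent. Quenching rates $\lambda_i(1-a_i^\top w)$ with $a_{ij}\in[0,1]$ and $\|w\|_1\le1$ fit our model after rescaling, by adding a blank component of weight $1-\|w\|_1$.

{\bf 2. eMarketing:} The matrix records links that businesses chose to buy, so it need not resemble a random matrix. That a few advertisers dominate is the hypothesis under study, and the error bound should not presuppose it.

\section{Problem Setup}\label{PS}
\subsection{Notation}
We scale the matrix so that $A\in[0,1]^{n\times p}$, with $p\ge2$, and allow any $\lambda_{0,i}\ge0$. Throughout, $q\in[1,2]$, $\alpha\in(0,1/2]$ and $1\le k\le p$. We write:
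\begin{itemize}
\item $\lambda_w:=(\lambda_{0,i}+a_i^\top w)_{i\le n}$ and $\lambda_0:=\max_i\lambda_{0,i}$;
\item $P_\lambda$ for the law of independent Poisson counts with rate vector $\lambda$;
\item $s:=\|w^*\|_1$, and $s_k$ for the mass of $w^*$ outside its $k$ largest entries;
\item $\Gamma_k:=\{w\ge0:\|w\|_0\le k\}$ and $\Gamma_{k,s}:=\{w\in\Gamma_k:\|w\|_1=s\}$;
\item $\Theta_{\bar s}:=\{w\ge0:\|w\|_1\le\bar s\}$, so that $\Theta_\infty=\R_+^p$.
\end{itemize}
Positive constants $c,C$ may change from line to line. They are universal, except that for random designs they may depend on the law of the entries. We often use the interpolation inequality
\begin{equation}\label{interp}
\|u\|_q\le\|u\|_1^{2/q-1}\|u\|_2^{2-2/q}.
\end{equation}

\subsection{Problem Formulation}
\begin{definition}
An $\ell_q$ certificate of level $\alpha$ on a set $\Theta\subseteq\R^p_+$ is a possibly randomized rule that maps $A$, the background rates and $y$ to a pair $(\wh w,\wh r)\in\R^p\times[0,\infty]$, such that
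$$\Pr\{\|\wh w-w^*\|_q>\wh r\}\le\alpha$$
for every $A\in[0,1]^{n\times p}$, every background and every $w^*\in\Theta$.
\end{definition}
The matrix is fixed in this probability. Random matrices serve only to measure how small $\wh r$ typically is, as in the study of RIP certification \cite{WBP}. In statements about running time we disregard rounding to polynomially many bits, and we assume that the law of the entries can be sampled efficiently.

\subsection{Regularized Maximum Likelihood}
The decoder $\wh w_{ML}$ of \cite{MRS} minimizes the normalized negative log-likelihood $Q$ over $\Theta_s$. Any certificate also certifies this decoder, since with probability at least $1-\alpha$
$$\big|\,\|\wh w_{ML}-w^*\|_q-\|\wh w_{ML}-\wh w\|_q\,\big|\le\wh r .$$
Conversely, a valid error bar for $\wh w_{ML}$ is a certificate, so our lower bound applies to it.

Let $\overline Q:=\E Q$. Then $n(\overline Q(w)-\overline Q(w^*))=\mathrm{KL}(P_{\lambda_{w^*}}\|P_{\lambda_w})$. The condition $RLP(A,\beta_{s,k})$ of \cite{MRS} states that
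$$\overline Q(w)-\overline Q(w^*)\ge\beta_{s,k}\|w-w^*\|_2^2\qquad\text{for all }w\in\Theta_s,\ w^*\in\Gamma_k\cap\Theta_s .$$

\section{Main Results}\label{MR}
We begin with arbitrary matrices and unlimited computation, and then turn to random designs.

\subsection{Restricted Likelihood Perturbation}
Fix $\bar s\in(0,\infty]$. Put $\|u\|_{(k)}:=\max\{\|u\|_2,\|u\|_1/\sqrt k\}$ and
$$\omega_k(w^*,D):=\sup\big\{\|w-w^*\|_{(k)}:\ w\in\Theta_{\bar s},\ n(\overline Q(w)-\overline Q(w^*))\le D\big\}.$$
This is the largest change of $w^*$ that perturbs the expected log-likelihood by at most $D$.

\begin{theorem}\label{T1}
There is an $\ell_q$ certificate of level $\alpha$ on $\Theta_{\bar s}$ such that, for every $A$, every background, every $k$ and every $w^*\in\Gamma_k\cap\Theta_{\bar s}$, with probability at least $1-2\alpha$,
$$\wh r\le Ck^{1/q-1/2}\,\omega_k(w^*,D),\qquad D:=k\log\frac{p(2+ns)}{\alpha}.$$
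In particular, if $\bar s=s$ and $RLP(A,\beta_{s,k})$ holds, then with the same probability
$$\wh r\le Ck^{1/q}\sqrt{\frac{\log(p(2+ns)/\alpha)}{n\beta_{s,k}}}.$$
\end{theorem}

{\bf Remark:} The certificate is given neither $k$ nor $\beta_{s,k}$, and it remains valid when sparsity or RLP fails. It is not computationally efficient. $\square$

\subsection{Random Design}
From now on, a random design has i.i.d.\ entries from a fixed law $\nu$ on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. Define
$$L:=\log\frac p\alpha,\qquad \varepsilon:=\sqrt{\frac{(\lambda_0+s)L}{n}}+\frac Ln+\frac{s_k}{k},$$
$$\Phi_q:=\max\Big\{1,\ \Big(\frac{k^3L}{n^2}\Big)^{1/4},\ \Big(\frac{k^2L}{n}\Big)^{\frac{q-1}{2q}}\Big\}.$$

\begin{theorem}\label{T2}
There are two $\ell_q$ certificates of level $\alpha$ on $\R^p_+$, using none of $k$, $s$, $\nu$, with the following properties. Fix any $w^*\ge0$ and any $k$ with $n\ge CkL$, and let $A$ be a random design. Each of the following holds with probability at least $1-4\alpha$ over $A$ and $y$.
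\begin{enumerate}
\item[(a)] The first certificate has $\wh r\le Ck^{1/q}\varepsilon$.
\item[(b)] The second, which runs in polynomial time, has $\wh r\le Ck^{1/q}\varepsilon\,\Phi_q$.
\end{enumerate}
\end{theorem}

{\bf Remark:} For sparse signals $s_k=0$. If the background is comparable to $s$, $p\ge k^{1+c}$ and $s\ge k^2L/n$, then for fixed $\alpha$ the radius $k^{1/q}\varepsilon$ is the minimax rate of estimation, including its logarithm (Lemma \ref{fano}). The efficient certificate attains it in $\ell_1$ when
$$n\ge C\big(k^{3/2}\sqrt{\log p}+k\log p\big),$$
and in $\ell_2$ when $n\ge Ck^2\log p$. $\square$

Our lower bound uses the following form of \cite[Conjecture 2.3]{BB}. Under the null hypothesis, a bipartite graph with sides $N_1,N_2$ has independent edges of probability $1/2$. Under the planted hypothesis, all edges are added between uniformly chosen sets $T_1,T_2$ of sizes $r_1,r_2$ in the two sides.

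\begin{conjecture}[Bipartite planted clique]\label{BPC}
Let $N_1,N_2$ be polynomially related and let $r_i\le N_i^{1/2-\delta'}$ for a fixed $\delta'>0$. No randomized polynomial time test has error probabilities summing to at most $1/2$ for all large sizes.
\end{conjecture}

\begin{theorem}\label{T3}
Assume Conjecture \ref{BPC}, and let $\nu$ have zero third central moment. Fix $q\in[1,2]$, $\kappa\in(0,1)$, $\delta>0$ and $\alpha=1/20$. Let $k=\lfloor n^\kappa\rfloor$, and let $p,s$ be efficiently computable, polynomially bounded functions of $n$ with
$$p\ge n^7,\qquad s\ge\max\{1,\ k^2/n,\ k^{7/2}/n^2\}.$$
Let $\lambda_{0,i}=s$ for all $i$. Then no polynomial time $\ell_q$ certificate of level $\alpha$ on $\Gamma_{k,s}$ satisfies, on random designs,
$$\Pr\{\wh r\le n^{-\delta}k^{1/q}\varepsilon\,\Phi_q\}\ge3/4\qquad\text{for all }w^*\in\Gamma_{k,s}\text{ and all large }n.$$
This holds even if the certificate is given $k$, $s$ and $\nu$.
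\end{theorem}

{\bf Remark:} Every symmetric $\nu$ qualifies, including the uniform and fair Bernoulli laws. The last two conditions on $s$ say, up to logarithms, that $k\varepsilon\Phi_1$ does not exceed the trivial radius $s$. Theorem \ref{T3} asks for validity only on $\Gamma_{k,s}$, while Theorem \ref{T2} provides it on the whole orthant. Knowing the sparsity and the amplitude is therefore of essentially no help. The computational cost comes from not trusting the matrix. $\square$

Comparing the three terms of $\Phi_q$ gives the table in the introduction.

\begin{corollary}
In the setting of Theorem \ref{T3}, the minimax radius can be certified for every $\kappa<1$. Up to a factor $n^{o(1)}$, it can be certified in polynomial time if and only if $\kappa\le2/3$ when $q=1$, and if and only if $\kappa\le1/2$ when $1<q\le2$.
\end{corollary}

\section{Proof Sketch}\label{SK}
All lemmas and theorems are proved in full in Section \ref{AP}.

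\subsection{Restricted Likelihood Perturbation}
If $v$ is $k$-sparse and $w\ge0$, then $\|w-v\|_1$ is a maximum of only $2^k$ linear functions of $w$. The signals far from $v$ are therefore covered by few convex sets, and each set can be excluded by one test.

\begin{lemma}\label{convex}
Let $\mathcal K\subset[1/n,\infty)^n$ be nonempty, closed and convex, and let $\lambda'\in[1/n,\infty)^n$. Suppose $\|\sqrt\lambda-\sqrt{\lambda'}\|_2\ge h$ for all $\lambda\in\mathcal K$. Then there is a statistic $E>0$ with $\E_\lambda E\le1$ for all $\lambda\in\mathcal K$ and $\E_{\lambda'}E^{-1/2}\le e^{-h^2/2}$.
\end{lemma}

\subsection{Random Design}
Let $\bar a\in\R^p$ be the vector of column means of $A$. Put $X:=A-\one\bar a^\top$ and $G:=X^\top X/n=X^\top A/n$. With $\ell:=\log(2(p+1)/\alpha)$, define
$$t:=\frac{4\sqrt{\ell\,\one^\top y}+8\ell}{n},\qquad
\mathcal P:=\Big\{w\ge0:\ |\one^\top(y-\lambda_w)|\le\frac{nt}2,\ \ \|X^\top(y-\lambda_w)\|_\infty\le\frac{nt}2\Big\}.$$
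The difference $u$ of any two points of $\mathcal P$ satisfies
\begin{equation}\label{diff}
|\bar a^\top u|\le t,\qquad\|Gu\|_\infty\le t .
\end{equation}

\begin{lemma}\label{cover}
For every $A$ and $w^*\ge0$, with probability at least $1-\alpha$ we have $w^*\in\mathcal P$ and $t\le C(\sqrt{(\lambda_0+s)L/n}+L/n)$.
\end{lemma}

Thus a point of $\mathcal P$, together with any upper bound on the $\ell_q$ diameter $\diam_q\mathcal P$, is a certificate. To compute such a bound, take a set $S$ of $m$ coordinates. Let $G_{Sj}\in\R^m$ be the restriction to $S$ of column $j$ of $G$, and put
$$M:=2\sup_{w\in\mathcal P}\sum_{j\notin S}w_j,\qquad \gamma:=\min\{\lambda_{\min}(G_{SS}),\ \min_jG_{jj}\},\qquad g:=\max_{j\ne l}|G_{jl}|,$$
$$b_0:=\max_{j\notin S}\|G_{Sj}\|_2^2,\qquad b_1:=\max_{j,l\notin S,\ j\ne l}|G_{Sj}^\top G_{Sl}|.$$
Empty maxima are zero. The number $M$ is the value of a linear program.

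\begin{lemma}\label{radius}
Suppose $\mathcal P\neq\emptyset$, $M<\infty$, $\gamma>0$ and $4b_0\le\gamma^2$. Define
$$V^2:=\frac2\gamma\Big(gM^2+tM+\frac{mt^2+2b_1M^2}{\gamma}\Big),\qquad U:=\frac{\sqrt m\,t+\sqrt{b_0V^2+b_1M^2}}{\gamma}.$$
Then $\diam_q\mathcal P\le r(S):=m^{1/q-1/2}U+M^{2/q-1}V^{2-2/q}$.
\end{lemma}

If a hypothesis of Lemma \ref{radius} fails, we set $r(S):=\infty$.

\begin{lemma}\label{random}
Fix $w^*\ge0$ and a set $S$ of size $k$, and let $n\ge CkL$. With probability at least $1-\alpha$, a random design has both of the following properties.
\begin{enumerate}
\item[(i)] Whenever $w^*\in\mathcal P$, we have $\diam_q\mathcal P\le Ck^{1/q}(t+s_k/k)$ for all $q\in[1,2]$.
\item[(ii)] $\gamma\ge\sigma^2/4$, \ $g\le C\sqrt{L/n}$, \ $b_0\le C(k+L)/n$, \ and $b_1\le C\sqrt{(k+L)L}/n$.
\end{enumerate}
\end{lemma}

The exponent $3/2$ arises as follows, ignoring logarithms. Weak entries leave an unresolved mass $M\approx k\varepsilon$ outside $S$. This mass biases the coordinates in $S$ through the vectors $G_{Sj}$, which have length about $\sqrt{k/n}$. The triangle inequality bounds the $\ell_2$ bias by $M\sqrt{k/n}$, which is below the target $\sqrt k\,\varepsilon$ only if $n\ge k^2$. However, these vectors have pairwise cosines of about $k^{-1/2}$, and this can be checked. Using it gains a factor $k^{1/4}$, and the requirement becomes $n\ge k^{3/2}$.

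\subsection{Computational Lower Bound}
From a graph we build a matrix in which the columns indexed by $T_2$ share a small mean shift. Weak entries on those columns then cancel a large change in other coordinates. The difficulty is to generate the counts without knowing $T_2$. We generate them from \emph{phantom} columns, which are drawn afresh and are not part of the matrix. The first lemma below lets us change the law of the phantoms, and the second lets us replace them by actual columns.

\begin{lemma}\label{moment}
Let $b\ge s\ge1$ and $\tau=\sqrt{s/n}$. Let $\Delta,\Delta'$ be random variables in $[-4\tau,4\tau]$ with $|\E\Delta-\E\Delta'|\le C\tau/n$ and $|\Var\Delta-\Var\Delta'|\le C\tau^2/\sqrt n$. For large $n$, the $\chi^2$ divergence between the mixtures $\Poisson(b+\Delta')$ and $\Poisson(b+\Delta)$ is $O(n^{-3})$, uniformly in $b$ and $s$.
\end{lemma}

\begin{lemma}\label{phantom}
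Let $b\in[s,\infty)^n$ and $0\le\tau'\le\sqrt{2s/n}$. Let $f_0,f_1,\dots,f_m$ be i.i.d.\ vectors in $[0,1]^n$, and let $J$ be independent and uniform on $\{1,\dots,m\}$. The laws of $(f_1,\dots,f_m,y)$ under $y\sim P_{b+\tau'f_0}$ and under $y\sim P_{b+\tau'f_J}$ are within total variation distance $2/\sqrt m$.
\end{lemma}

\section{Conclusions}
Poisson counts can certify the accuracy of sparse recovery without any assumption of sparsity or of RLP. On random designs this costs only a constant factor in error when computation is unlimited. In polynomial time it takes about $k^{3/2}$ sensors in $\ell_1$ and $k^2$ in $\ell_2$. The lower bounds are conditional on Conjecture \ref{BPC}, are proved for $p\ge n^7$ with background equal to the amplitude, and do not resolve logarithmic factors. It remains open whether fewer sensors suffice when $p$ is close to $n$.

\section{Appendix A}\label{AP}
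\subsection{Useful Bounds}
Direct summation gives, for rate vectors $\lambda,\lambda'\ge0$ and $b>0$,
\begin{align}
\sum_y\sqrt{P_\lambda(y)P_{\lambda'}(y)}&=\exp\big(-\tfrac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2\big),\label{aff}\\
\sum_y\frac{P_\lambda(y)P_{\lambda'}(y)}{P_b(y)}&=\exp\Big(\sum_i\frac{(\lambda_i-b_i)(\lambda_i'-b_i)}{b_i}\Big).\label{kernel}
\end{align}
By \eqref{aff}, the total variation distance between $P_\lambda$ and $P_{\lambda'}$ is at most $\|\sqrt\lambda-\sqrt{\lambda'}\|_2$. For $f\in[-1,1]^n$ and $\Lambda=\one^\top\lambda$, Bernstein's inequality gives
\begin{equation}\label{bern}
P_\lambda\{|f^\top(y-\lambda)|>\sqrt{2\Lambda\ell}+\ell\}\le2e^{-\ell}.
\end{equation}
We also use the matrix deviation inequality \cite{LMPV}. Let $B$ have $n$ rows and i.i.d.\ centered entries in $[-1,1]$ of variance $\sigma^2>0$. Let $\mathcal T$ be a set of unit vectors and $z$ a standard Gaussian vector. With probability at least $1-2e^{-x^2}$,
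\begin{equation}\label{dev}
\sup_{u\in\mathcal T}\big|\|Bu\|_2-\sigma\sqrt n\big|\le C\Big(\E\sup_{u\in\mathcal T}|z^\top u|+x\Big),
\end{equation}
where $C$ depends only on $\sigma$. In particular, $\|B\|\le C(\sqrt n+\sqrt d+x)$ if $B$ has $d$ columns.

The next bound is a standard application of Fano's inequality.

\begin{lemma}\label{fano}
Let $\lambda_{0,i}=\lambda_0>0$, $k\ge2$ and $p\ge2^{16}k$. There is a prior on $\Gamma_{k,s}$ under which, for every $A$ and every estimator, with probability at least $1/2$,
$$\|\wh w-w^*\|_q>ck^{1/q}\min\{\sqrt{\lambda_0\log(p/k)/n},\ s/k\}.$$
\end{lemma}
\begin{proof}
Take $k'=k-1$ disjoint blocks of $m=\lfloor p/k\rfloor$ coordinates. Put weight $\tau=\min\{\sqrt{\lambda_0\log m/(16n)},s/k\}$ on one uniform index in each block, and put the remaining mass on a fixed coordinate outside the blocks. Changing one index changes the law of $y$ by at most $n\tau^2/\lambda_0$ in KL divergence. The indices are independent, so their mutual information with $y$ is at most $k'(\log m)/16$.

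If $\|\wh w-w^*\|_q\le\tau k'^{1/q}/4$, then the largest entry of $\wh w$ identifies the index in at least half of the blocks. A fixed guess does so with probability at most $2^{k'}m^{-k'/2}\le m^{-k'/4}$. Fano's inequality bounds the success probability by $(k'(\log m)/16+\log2)/(k'(\log m)/4)\le1/2$.
\end{proof}

\subsection{Proof of Lemma \ref{convex}}
Let $b$ minimize the coercive convex function $\sum_i(\lambda_i-\lambda_i'\log\lambda_i)$ over $\lambda\in\mathcal K$. First order optimality gives $\sum_i(\lambda_i-b_i)(\lambda_i'-b_i)/b_i\le0$ on $\mathcal K$. Take $E=P_{\lambda'}(y)/P_b(y)$. The two claims follow from \eqref{kernel} and \eqref{aff}. $\square$

\subsection{Proof of Theorem \ref{T1}}
Put $H(w,v):=\|\sqrt{\lambda_w}-\sqrt{\lambda_v}\|_2$, so that $H^2(w,v)\le n\|w-v\|_1$. The certificate first adds an independent $\Poisson(1/n)$ count to each sensor. Let $H'$ be the corresponding distance for the new rates. Then $H-1\le H'\le H$.

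\emph{Construction.} A candidate is a list $\mathsf c=(j_1,m_1,\dots,j_k,m_k)$ with $1\le k\le p$, $j_l\in\{1,\dots,p\}$ and integers $m_l\ge0$. Associate with it
$$v_{\mathsf c}:=\frac{\alpha^2}{np}\sum_lm_le_{j_l},\qquad\pi_{\mathsf c}:=\prod_l\frac1{2p(m_l+1)(m_l+2)},\qquad D_{\mathsf c}:=\log\frac{(7p)^k}{\alpha\pi_{\mathsf c}},$$
$$\rho_{\mathsf c}:=\sup\{\|w-v_{\mathsf c}\|_{(k)}:w\in\Theta_{\bar s},\ H'(w,v_{\mathsf c})^2\le3D_{\mathsf c}\}.$$
The weights $\pi_{\mathsf c}$ sum to at most one. We keep only the candidates with $v_{\mathsf c}\in\Theta_{\bar s}$ and $\rho_{\mathsf c}<\infty$. Their radii $\rho_{\mathsf c}$ are bounded away from zero, because every $w\in\Theta_{\bar s}$ with $\|w-v_{\mathsf c}\|_1\le1/n$ enters the supremum.

Let $\mathcal F_{\mathsf c}$ contain a $1/2$-net of the unit sphere on each set of $k$ coordinates. Let it also contain all vectors equal to $\pm k^{-1/2}$ on the support of $v_{\mathsf c}$ and to $k^{-1/2}$ elsewhere. We can take $|\mathcal F_{\mathsf c}|\le(5p)^k+2^k\le(7p)^k$.

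Let $w\ge0$ and $u=w-v_{\mathsf c}$. The maximum of $f^\top u$ over the second family equals $\|u\|_1/\sqrt k$. Over the first family it is at least half the $\ell_2$ norm of the $k$ entries of $u$ of largest magnitude. The other entries have $\ell_2$ norm at most $\|u\|_1/\sqrt k$. Hence
\begin{equation}\label{fam}
\tfrac13\|u\|_{(k)}\le\max_{f\in\mathcal F_{\mathsf c}}f^\top u\le\|u\|_{(k)}.
\end{equation}

Every point of the polyhedron $K_{\mathsf c,f}:=\{w\in\Theta_{\bar s}:f^\top(w-v_{\mathsf c})\ge2\rho_{\mathsf c}\}$ has $H'(w,v_{\mathsf c})^2>3D_{\mathsf c}$. If it is nonempty, apply Lemma \ref{convex} to its set of rates, with $\lambda'$ the rates of $v_{\mathsf c}$, to obtain a statistic $E_{\mathsf c,f}$. Say that $\mathsf c$ passes if all these statistics are at least $1/(\alpha\pi_{\mathsf c})$. Put $r_{\mathsf c}:=6k^{1/q-1/2}\rho_{\mathsf c}$. We output $(v_{\mathsf c},r_{\mathsf c})$ for a passing candidate whose $r_{\mathsf c}$ is at most twice the infimum over passing candidates. If none passes, we output $\wh r=\infty$.

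\emph{Validity.} Suppose $\|w^*-v_{\mathsf c}\|_q>r_{\mathsf c}$. By \eqref{interp}, $\|w^*-v_{\mathsf c}\|_{(k)}>6\rho_{\mathsf c}$, so by \eqref{fam} $w^*$ lies in some $K_{\mathsf c,f}$. By Markov's inequality, $\mathsf c$ passes with probability at most $\alpha\pi_{\mathsf c}$. Summing over $\mathsf c$ proves validity.

\emph{Size.} For $w^*\in\Gamma_k\cap\Theta_{\bar s}$, round its entries down to multiples of $\alpha^2/(np)$. This gives a candidate with $k$ pairs, $H(w^*,v_{\mathsf c})\le\alpha$ and $D_{\mathsf c}\le CD$.

The KL divergence of $\Poisson(x)$ from $\Poisson((x+z)/2)$ is at most $(x-z)^2/(2(x+z))\le(\sqrt x-\sqrt z)^2$. Suppose $w\in\Theta_{\bar s}$ and $H^2(w,w^*)\le aD$ with $a\ge1$. By convexity, $w^*+(w-w^*)/(2a)$ is feasible in the definition of $\omega_k(w^*,D)$, so $\|w-w^*\|_{(k)}\le2a\,\omega_k(w^*,D)$. Every $w$ in the definition of $\rho_{\mathsf c}$, including $v_{\mathsf c}$, has $H(w,w^*)\le\sqrt{3D_{\mathsf c}}+2\le C\sqrt D$. Therefore $\rho_{\mathsf c}\le C\omega_k(w^*,D)$. We may assume that this is finite, so $\mathsf c$ is kept.

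If the signal were $v_{\mathsf c}$, Lemma \ref{convex} would bound the probability that $\mathsf c$ fails by $(7p)^k(\alpha\pi_{\mathsf c})^{-1/2}e^{-3D_{\mathsf c}/2}\le\alpha$. Under $w^*$ this probability grows by at most $H(w^*,v_{\mathsf c})\le\alpha$. This proves the first bound.

Finally let $\bar s=s$, and let $S$ be the support of $w^*$. For $w\in\Theta_s$, the vector $u=w-w^*$ has $\|u\|_1\le2\|u_S\|_1\le2\sqrt k\|u\|_2$. RLP then gives $\omega_k(w^*,D)\le2\sqrt{D/(n\beta_{s,k})}$. $\square$

\subsection{Proof of Lemma \ref{cover}}
Apply \eqref{bern} to $\one$ and to the $p$ columns of $X$. With probability at least $1-\alpha$, all these deviations are at most $\sqrt{2\Lambda\ell}+\ell\le\Lambda/2+2\ell$. On this event $\Lambda\le2\,\one^\top y+4\ell$, so $\sqrt{2\Lambda\ell}+\ell\le nt/2$ and $w^*\in\mathcal P$. The bound on $t$ follows from $\one^\top y\le2\Lambda+2\ell$, $\Lambda\le n(\lambda_0+s)$ and $\ell\le CL$. $\square$

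\subsection{Proof of Lemma \ref{radius}}
Let $u$ be a difference of two points of $\mathcal P$, and put $v:=u_{S^c}$ and $z:=\|G_{SS^c}v\|_2$. Both points are nonnegative, so $\|v\|_1\le M$. Expanding the square gives
\begin{equation}\label{z}
z^2\le b_0\|v\|_2^2+b_1M^2 .
\end{equation}
From $G_{SS}u_S=(Gu)_S-G_{SS^c}v$ and \eqref{diff} we get $\gamma\|u_S\|_2\le\sqrt m\,t+z$. Next,
\begin{align*}
\gamma\|v\|_2^2-gM^2&\le v^\top G_{S^cS^c}v=v^\top(Gu)_{S^c}-v^\top G_{S^cS}u_S\\
&\le tM+z\|u_S\|_2\le tM+\frac{mt^2+2z^2}{\gamma}.
\end{align*}
Insert \eqref{z} and use $2b_0/\gamma\le\gamma/2$. This gives $\|v\|_2\le V$, and then $\|u_S\|_2\le U$. We conclude by applying H\"older's inequality to $u_S$ and \eqref{interp} to $v$. $\square$

\subsection{Proof of Lemma \ref{random}}
Let $\widetilde A:=A-\mu\one\one^\top$, with columns $\widetilde A_j$. The constants below are chosen so that the exceptional events have total probability at most $\alpha$.

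By Hoeffding's inequality, $\max_j|\bar a_j-\mu|\le C\sqrt{L/n}\le\mu/2$. Apply \eqref{dev} to the unit vectors with $\|u\|_1\le8\sqrt k$, for which the Gaussian supremum is at most $C\sqrt{k\log p}$. Since $Xu=\widetilde Au-\one(\bar a-\mu\one)^\top u$ and $n\ge CkL$, we obtain
\begin{equation}\label{RE}
u^\top Gu\ge\tfrac14\sigma^2\|u\|_2^2\qquad\text{whenever }\|u\|_1\le8\sqrt k\|u\|_2 .
\end{equation}

(i) Let $S^*$ index the $k$ largest entries of $w^*$. Let $w\in\mathcal P$ and $u=w-w^*$. Since $w\ge0$, we have $|u_j|\le u_j+2w_j^*$. By \eqref{diff},
$$\frac\mu2\sum_{j\notin S^*}|u_j|\le\sum_{j\notin S^*}\bar a_ju_j+3\mu s_k\le t+\frac{3\mu}2\|u_{S^*}\|_1+3\mu s_k .$$
Hence $\|u\|_1\le4\sqrt k\|u\|_2+d$ with $d:=2t/\mu+6s_k$. If $d\le4\sqrt k\|u\|_2$, then \eqref{RE} and \eqref{diff} give $\sigma^2\|u\|_2^2/4\le t\|u\|_1\le8t\sqrt k\|u\|_2$. Otherwise $\|u\|_2<d/(4\sqrt k)$. In both cases
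$$\|u\|_2\le C\sqrt k\,(t+s_k/k),\qquad\|u\|_1\le Ck\,(t+s_k/k),$$
and \eqref{interp} proves (i).

(ii) The bound on $\gamma$ follows from \eqref{RE}. For $j\ne l$ we have $G_{jl}=\widetilde A_j^\top X_l/n$, where the column $X_l$ is independent of $\widetilde A_j$ and has norm at most $\sqrt n$. Hoeffding's inequality gives the bound on $g$.

By \eqref{dev}, $\|X_S\|\le\|\widetilde A_S\|\le C\sqrt n$. Condition on such an $X_S$. The vectors $G_{Sj}=X_S^\top\widetilde A_j/n$, $j\notin S$, are then independent, and for each unit $\theta\in\R^k$,
$$\Pr\{|\theta^\top G_{Sj}|>x\}\le2e^{-cnx^2}.$$
A union bound over $j$ and a $1/2$-net of size $5^k$ gives $b_0\le C(k+L)/n$. Conditioning on $G_{Sl}$ and taking $\theta$ parallel to it gives $|G_{Sj}^\top G_{Sl}|\le C\|G_{Sl}\|_2\sqrt{L/n}$ for all pairs. This is the bound on $b_1$. $\square$

\subsection{Proof of Theorem \ref{T2}}
Both certificates output $\wh r=\infty$ if a polyhedron that they use is empty.

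(a) Output a point of $\mathcal P$ and $\wh r=\diam_q\mathcal P$. Lemmas \ref{cover} and \ref{random}(i) give the claim.

(b) Split the sensors into two halves, and form the polyhedron of each half. Find a point $\widetilde w$ in the first polyhedron, and let $S_m$ index its $m$ largest entries. Using only the second half, find $\wh w\in\mathcal P$ and output $\wh r:=\min_{1\le m\le p}r(S_m)$. This takes polynomial time. It is valid for every matrix by Lemmas \ref{cover} and \ref{radius}.

For a random design, apply Lemmas \ref{cover} and \ref{random} to each half. In the second half we may take $S=S_k$, because $S_k$ is independent of those rows. With probability at least $1-4\alpha$, both polyhedra contain $w^*$ and have $\ell_1$ diameter at most $Ck\varepsilon$, we have $t\le C\varepsilon$, and the bounds (ii) hold. By the choice of $S_k$,
$$\sum_{j\notin S_k}w_j^*\le s_k+2\|\widetilde w-w^*\|_1\le Ck\varepsilon,$$
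so $M\le Ck\varepsilon$. Also $4b_0\le\gamma^2$ since $n\ge CkL$. Using $k+L\le n$, we find
\begin{align*}
V^2&\le Ck\varepsilon^2\big(1+k\sqrt{L/n}\big),\\
U^2&\le Ck\varepsilon^2\big(1+k\sqrt{(k+L)L}/n\big)\le Ck\varepsilon^2\big(1+\sqrt{k^3L}/n\big).
\end{align*}
Substituting in $r(S_k)$ gives $\wh r\le Ck^{1/q}\varepsilon\Phi_q$. $\square$

\subsection{Proof of Lemma \ref{moment}}
For large $n$ we have $4\tau\le s/2$. Let $f,f'$ be the mass functions of the mixtures defined by $\Delta,\Delta'$, and let $b':=\exp(\E\log(b+\Delta))$. Then $|b'-b|\le4\tau$. A second order expansion of the logarithm gives $0\le\E(b+\Delta)-b'\le C\tau^2/b\le1$. By Jensen's inequality,
$$f(y)\ge\exp(\E\log P_{b+\Delta}(y))=e^{b'-\E(b+\Delta)}P_{b'}(y)\ge e^{-1}P_{b'}(y).$$
Put $d_j:=\E(\Delta'+b-b')^j-\E(\Delta+b-b')^j$. Expanding the exponential in \eqref{kernel} gives
$$\sum_y\frac{(f'(y)-f(y))^2}{f(y)}\le e\sum_{j\ge1}\frac{d_j^2}{j!\,b'^j}.$$
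We have $|d_1|\le C\tau/n$, $|d_2|\le C\tau^2/\sqrt n$ and $|d_j|\le2(8\tau)^j$. Since $\tau^2/b'\le2/n$, the sum is $O(n^{-3})$. $\square$

\subsection{Proof of Lemma \ref{phantom}}
Let $R_f(y):=P_{b+\tau'f}(y)/P_b(y)$. By \eqref{kernel}, $\E_{y\sim P_b}R_f^2\le\exp(n\tau'^2/s)\le e^2$. The total variation distance equals
$$\frac12\,\E_{y\sim P_b}\E_{f_1,\dots,f_m}\Big|\frac1m\sum_{j=1}^mR_{f_j}(y)-\E_{f_0}R_{f_0}(y)\Big|.$$
For fixed $y$ the summands are i.i.d., so Cauchy--Schwarz bounds this by $e/(2\sqrt m)$. $\square$

\subsection{Proof of Theorem \ref{T3}}
Suppose that such a certificate exists. Put $\rho:=n^{-\delta}k^{1/q}\varepsilon\Phi_q$ and $\tau:=\sqrt{s/n}$. Since $\kappa$ is fixed and $L=O(\log n)$, we have $\rho\le n^{-\delta+o(1)}k^{1/q}\tau\phi$, where $\phi$ is whichever of
$$1,\qquad(k^3/n^2)^{1/4}\ \ \text{(Case I)},\qquad(k^2/n)^{\frac{q-1}{2q}}\ \ \text{(Case II)}$$
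has the largest exponent in $n$. If we can take $\phi=1$, then $\|\wh w-w^*\|_q=o(k^{1/q}\tau)$ with probability at least $0.7$. This contradicts Lemma \ref{fano}, because $\tau\le s/k$. We may therefore assume that we are in Case I or II and that $\kappa>1/2$.

Put $K:=\lfloor k/5\rfloor$, $\eta:=1/\log n$ and $\delta':=\min\{\delta/3,1/20\}$. Let $N_1:=K$ in Case I and $N_1:=n$ in Case II. In both cases let
$$r_1:=\lfloor N_1^{1/2-\delta'}\rfloor,\qquad N_2:=p-n,\qquad r_2:=2Kn^2 .$$
These parameters satisfy the hypotheses of Conjecture \ref{BPC}. We turn a graph into data $(A,y)$ in four steps.

\emph{Step 1: Gaussian entries.} Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of $N(\eta,1)$ conditioned to lie below $1/(2\eta)$. The conditioning removes mass $n^{-\omega(1)}$. Below that point the likelihood ratio to $\varphi$ is at most $e^{1/2}$, so $\varphi_1\le2\varphi$. Replace each edge by a draw from $\varphi_1$ and each non-edge by a draw from $2\varphi-\varphi_1$. Call the resulting $N_1\times N_2$ matrix $Y$.

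Under the null hypothesis, $Y$ has i.i.d.\ standard normal entries. Under the planted hypothesis, it is within total variation $o(1)$ of such a matrix plus $\eta\one_{T_1}\one_{T_2}^\top$, and we analyze the latter law.

\emph{Step 2: Rotation.} Define an $n\times N_1$ matrix $\Xi$ by
$$\Xi:=\frac1{\sqrt K}\begin{bmatrix}\Xi_0\\-\Xi_0\\0\end{bmatrix}\ \ \text{(Case I)},\qquad\Xi:=I_n\ \ \text{(Case II)},$$
where $\Xi_0$ is a $K\times K$ matrix of independent uniform signs. Draw an $n\times n$ matrix $F$ with i.i.d.\ entries from $\nu$. Put $\widetilde F:=F-\mu\one\one^\top$ and $W:=-\widetilde F\Xi/(C_0\sqrt n)$. By \eqref{dev}, a constant $C_0$ ensures $\|W\|\le1$ with probability $1-o(1)$. If this fails, reset $W:=0$. With a fresh standard Gaussian $n\times N_2$ matrix $Y'$, let
$$Z:=WY+(I-WW^\top)^{1/2}Y'.$$
Given $F,\Xi,T_1,T_2$, the entries of $Z$ are independent normals of variance one. Under the planted hypothesis the columns in $T_2$ have mean $h:=\eta W\one_{T_1}$. All other columns have mean zero.

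\emph{Step 3: Bounded entries.} For $|x|\le1$ let $\nu_x(da):=(1+x(a-\mu))\,\nu(da)$. This probability law has mean $\mu+\sigma^2x$. Since the third central moment of $\nu$ vanishes, its variance is $\sigma^2-\sigma^4x^2$. Let
$$\psi(z):=\frac{8e^{1/2}\sin z-e^2\sin2z}{24}\in[-1,1].$$
This function is chosen so that its Gaussian average has no cubic term:
$$\zeta(x):=\E\psi(x+N(0,1))=\frac{8\sin x-\sin2x}{24}=\frac x4+O(|x|^5).$$
Draw $A'_{ij}\sim\nu_{\psi(Z_{ij})}$ independently, and set $A:=[F,A']$. The law $\nu_x$ is affine in $x$. Hence, given $F,\Xi,T_1,T_2$, the entries of $A'$ are independent, with law $\nu_{\zeta(h_i)}$ in row $i$ of a planted column and law $\nu$ elsewhere. Under the null hypothesis $A$ is exactly a random design.

\emph{Step 4: Counts.} Let $w^0\in\R^n$ equal $(s-2K\tau)/(2K)$ on its first $2K$ coordinates and zero elsewhere. Since $k\tau\le s$, its nonzero entries are at least $s/(4K)$. Draw phantom columns $f_1,\dots,f_{2K}$ with i.i.d.\ entries from $\nu$, and draw $y$ with rate vector
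$$s\one+Fw^0+\tau\sum_{l=1}^{2K}f_l .$$

All four steps take polynomial time, using rejection sampling in Steps 1 and 3. We run the certificate on $(A,y)$, and write $\wh w_{[n]}$ for the first $n$ coordinates of $\wh w$. Our test declares the null hypothesis if and only if
\begin{equation}\label{test}
\wh r\le\rho\qquad\text{and}\qquad\|\wh w_{[n]}-w^0\|_q\le\rho .
\end{equation}

\emph{The null hypothesis.} Fix $2K$ disjoint groups of $n^2$ columns of $A'$. Replace the phantoms one at a time, the $l$-th by a uniformly chosen column of the $l$-th group. At each replacement, condition on $F$, on the other columns and on the other terms of the rate, and apply Lemma \ref{phantom}. The law of $(A,y)$ changes by at most $4K/n=o(1)$ in total.

After the replacements, $y$ follows the model with a signal $w^*\in\Gamma_{k,s}$ that is independent of $A$ and has $w^*_{[n]}=w^0$. Thus \eqref{test} holds with probability at least $3/4-1/20-o(1)$.

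\emph{The planted hypothesis.} Put $\theta:=\Xi\one_{T_1}$. With probability $1-o(1)$, the matrix $W$ is not reset and $\|\theta\|_2\le C\sqrt{r_1}$. Hoeffding's inequality over $F$ then gives, with probability $1-o(1)$,
$$\|h\|_\infty\le C\eta\sqrt{r_1\log n/n}\le n^{-1/4}.$$
In Case I, the entries of $\Xi_0\one_{T_1}$ are independent sums of $r_1$ signs, each with mean absolute value at least $c\sqrt{r_1}$. By the inequalities of Hoeffding and Chebyshev, with probability $1-o(1)$,
\begin{equation}\label{theta}
\|\theta\|_\infty\le C\sqrt{r_1\log n/K},\qquad\|\theta\|_1\ge c\sqrt{Kr_1}.
\end{equation}
From now on we condition on values of $F,\Xi,T_1,T_2$ with these properties.

Let $\xi:=\sigma^2\eta/(4C_0\sqrt n)$ and $x:=\xi\one^\top\theta$. Then $x=0$ in Case I, and $0\le x=\xi r_1=o(1)$ in Case II. By the definition of $h$,
\begin{equation}\label{cancel}
\xi(F\theta)_i=\mu x-\sigma^2h_i/4 .
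\end{equation}
Put $\bar\tau:=2\tau/(1+x)$, which lies in $[\sqrt2\tau,2\tau]$. We can therefore choose $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2=\bar\tau$ and $\tau_1^2+\tau_2^2=2\tau^2$. Define
$$w^1:=w^0+K\bar\tau\xi\theta .$$
This vector is nonnegative. In Case II this is clear. In Case I, $\theta$ is supported on the first $2K$ coordinates, and \eqref{theta} gives
$$K\bar\tau\xi\|\theta\|_\infty=o(\sqrt s\,K^{3/4}/n)=o(s/K),$$
where the last step uses $s\ge k^{7/2}/n^2$.

Group the phantoms in $K$ pairs. One pair adds $\Delta=\tau(f+f')$ to the rate vector. We replace this term by
$$\Delta':=\tau_1\widetilde f+\tau_2\widetilde f'+\bar\tau\xi F\theta,$$
where $\widetilde f,\widetilde f'$ are fresh vectors with the law of a planted column. By \eqref{cancel}, $|\Delta_i'|\le4\tau$, and
\begin{align*}
\E\Delta_i'&=\bar\tau\mu(1+x)+\bar\tau\sigma^2\big(\zeta(h_i)-h_i/4\big)=\E\Delta_i+O(\tau n^{-5/4}),\\
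\Var\Delta_i'&=2\tau^2\big(\sigma^2-\sigma^4\zeta(h_i)^2\big)=\Var\Delta_i+O(\tau^2n^{-1/2}).
\end{align*}
Make these replacements one pair at a time, conditioning on the other pairs. The rest of the rate is at least $s$ in each sensor, because $w^0+j\bar\tau\xi\theta\ge0$ for $0\le j\le K$. The sensors are conditionally independent. By Lemma \ref{moment}, one replacement has KL divergence $O(n^{-2})$, and hence total variation cost $O(1/n)$. The total cost is $O(K/n)=o(1)$.

The rate is now $s\one+Fw^1$ plus $2K$ phantoms with the planted law and with weights $\tau_1,\tau_2\le\sqrt2\tau$. Split $T_2$ into $2K$ groups of $n^2$ columns. Apply Lemma \ref{phantom} as before, at a further cost $o(1)$, to replace the phantoms by actual columns. After this, $y$ follows the model given $A$ and a signal $w^*\ge0$ with $w^*_{[n]}=w^1$. Since $r_1\le K$, this signal satisfies
$$\|w^*\|_0\le4K+r_1\le k,\qquad\|w^*\|_1=s-2K\tau+K\bar\tau(1+x)=s .$$
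So $w^*\in\Gamma_{k,s}$.

It remains to separate $w^1$ from $w^0$. We have $\|w^1-w^0\|_q\ge c\eta K\tau n^{-1/2}\|\theta\|_q$. In Case I, \eqref{theta} and H\"older's inequality give $\|\theta\|_q\ge cK^{1/q-1/2}\sqrt{r_1}$. In Case II, $\|\theta\|_q=r_1^{1/q}$. In both cases, for large $n$,
$$\|w^1-w^0\|_q\ge n^{-2\delta'}k^{1/q}\tau\phi>2\rho .$$
Hence \eqref{test} implies $\|\wh w-w^*\|_q>\rho\ge\wh r$. The certificate is valid for each fixed pair $(A,w^*)$, so \eqref{test} has probability at most $1/20+o(1)$.

The two error probabilities of the test sum to at most $0.35+o(1)$. This contradicts Conjecture \ref{BPC}. $\square$

\end{document}
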